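\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}

\newtheorem{myPro}{Property}
\newtheorem{myLem}{Lemma}
\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myCor}{Corollary}
\DeclareMathOperator*{\best}{best}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Dynamic Global Optimal Path-Based\\ Clustering Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Under the minimax path distance, the $k$-medoids problem can be solved exactly. Liu and Zhang did so in $O(kn^2)$ time, and Draganov et al.\ did so in sorting time once the dendrogram is known. Both methods start again when the data change. We show that the exact optimum can be repaired instead. Our dynamic global optimal path-based clustering (DGOPC) algorithm rests on two results: (1) after any change to one edge, two backward and two forward greedy steps restore global optimality, for every $k$; (2) a greedy step can be taken in $O(\log^2 n)$ time. DGOPC is deterministic and replaces at most two medoids per update, which is best possible. Its amortized time is $O(\log^3 n)$ under edge insertions and $O(\log^5 n)$ under edge deletions, independently of $k$ and of the weights. When the two are mixed, it maintains a $(1+\varepsilon)$-approximation in polylogarithmic time for fixed $\varepsilon$ and a polynomial range of weights. Under the Orthogonal Vectors hypothesis, exact mixed updates need almost linear time. We also prove that computing even one optimal medoid from a given spanning tree takes $\Omega(n\log n)$ algebraic operations.
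\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{C}{lustering} divides objects into groups, and its outcome depends heavily on how dissimilarity is measured. When the groups are elongated or curved, comparing two objects directly is misleading. It is better to ask whether a chain of short steps joins them. Let $G$ be a connected graph on a set $U$ of $n$ objects, with nonnegative edge weights $w$. The minimax distance is
\begin{equation}
d(x,y)=\min_{P}\ \max_{e\in P} w(e),
\end{equation}
where $P$ ranges over the paths from $x$ to $y$, and $d(x,x)=0$. The path in a minimum spanning tree (MST) attains this minimum~\cite{hu}.

Liu and Zhang~\cite{liu} studied how to choose $k$ medoids so that the total minimax distance from the objects to their nearest medoids is smallest. Their main theorem says that a greedy rule is exact: adding in each epoch the object that lowers the cost most leads to a global optimum. Their global optimal path-based clustering (GOPC) algorithm takes $O(kn^2)$ time. The strongest later result that we know is by Draganov et al.~\cite{draganov}. Given the tree of an ultrametric, they find the optimal medoids for all $k$ in the time needed to sort $n$ numbers.

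These theorems relate the optima for different $k$ on one fixed dataset. They do not relate the optima of different datasets. A single new edge can change $\Theta(n^2)$ minimax distances, and it can change the dendrogram in $\Theta(n)$ places~\cite{tseng}. Rerunning either method takes at least linear time per change.

In this paper, we strengthen the greedy theorem so that it covers changes of the data as well as changes of $k$. We then turn it into a deterministic algorithm, DGOPC. The results are as follows.
\begin{enumerate}
\item If the edges among any $a$ objects change arbitrarily, then at most $a$ backward and $a$ forward greedy steps turn any old optimum into a new optimum (Theorem~\ref{th:repair}). Thus one edge displaces at most two medoids, and two can be necessary.
\item The exact optimum can be maintained in $O(\log^3 n)$ amortized time under edge insertions and weight decreases, and in $O(\log^5 n)$ amortized time under deletions and increases. Changing $k$ by one takes $O(\log^2 n)$ time. This is our main result (Theorem~\ref{th:main}).
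\item For an ultrametric given by its tree, as in Ref.~\cite{draganov}, objects can be both inserted and deleted in $O(\log^2 n)$ worst-case time, with at most one medoid replaced (Corollary~\ref{cor:ultra}).
\item Arbitrary edge updates can be handled with a factor $1+\varepsilon$ (Theorem~\ref{th:mixed}). For the exact optimum, neither the restriction to one direction nor the amortization can be dropped, unless the Orthogonal Vectors hypothesis fails (Theorem~\ref{th:ov}).
\end{enumerate}
We do not lower the $O(n\log n)$ time for solving one instance from its MST. Theorem~\ref{th:static} shows that this is impossible in the algebraic model, even for $k=1$.

Section~\ref{sec:rw} discusses earlier work. Section~\ref{sec:method} develops the algorithm and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Related work}
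\label{sec:rw}

Clustering with the MST goes back to Zahn~\cite{zahn}, and Fischer and Buhmann~\cite{fischer} used the minimax distance in a pairwise objective. The minimax distance is an ultrametric, so Tamir's $O(kn^2)$ dynamic program for trees~\cite{tamir} applies to the $k$-medoids objective. After the work of Liu and Zhang, Cohen-Addad et al.~\cite{cohen} proved that a greedy rule is optimal for $k$-median on hierarchically separated trees. Beer et al.~\cite{beer} treated $k$-center for a density-based minimax distance. Draganov et al.~\cite{draganov} unified the last two results. Their sorting lower bound concerns the task of producing the solutions for all $k$. All of these algorithms are static.

The reason why greedy rules work here is classical. The objective is a laminar convex function~\cite{murota}, and such functions have the exchange property of valuated matroids~\cite{dress}. Steel~\cite{steel} used the same property for phylogenetic diversity. Lemma~\ref{lem:exchange} below is this known property, and Theorem~\ref{th:contain} follows from it by a standard exchange argument. Our new step is to force the ends of the changing edge into the solution, which hides the change from the objective.

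Dynamic $k$-median has been studied mainly through constant-factor approximations. Bhattacharya et al.~\cite{bhatt} handled point updates in general metrics in $\tilde O(k)$ time, and Fan~\cite{fan} gave worst-case guarantees. Cruciani et al.~\cite{cruciani} considered shortest-path distances under edge insertions. Alstrup et al.~\cite{top} maintained one exact median of a tree for additive distances, using their top trees. We know of no earlier sublinear update bound for exact minimax $k$-medoids.

De Man et al.~\cite{deman} maintained the dendrogram itself by merging and unmerging root paths. Georgiadis et al.~\cite{merge} showed that merging such paths changes $O(\log n)$ parents in the amortized sense. Subsection~\ref{sub:dendro} adapts these two ideas as tools. They do not by themselves give the medoids, because one changed parent can change the cost of every candidate. For that purpose we combine top trees with the simultaneous search of Overmars and van Leeuwen~\cite{ovl}.

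\section{Proposed method}
\label{sec:method}

The main symbols are collected in Table~\ref{tab:not}. We write $X+x$ and $X-x$ for $X\cup\{x\}$ and $X\setminus\{x\}$. The bracket $[\,\cdot\,]$ is $1$ if the enclosed condition holds and $0$ otherwise.

\begin{table}[h]
\centering
\caption{Symbols}
\label{tab:not}
\begin{tabular}{c l}
\hline
Symbol & Meaning\\
\hline
$U$, $n$ & The set of objects and its size.\\
$l$, $q$ & The numbers of initial edges and of updates.\\
$M$, $k$ & The set of medoids and its size.\\
$\mu(x)$ & The mass of object $x$.\\
$T$, $\D$ & The MST and its dendrogram.\\
$p(a)$, $C_a$ & The parent of node $a$; the objects below $a$.\\
$r_X(x)$ & The saving due to $x$, given the rest of $X$.\\
\hline
\end{tabular}
\end{table}

\subsection{Problem formulation}
\label{sub:form}

Let $n\ge2$, and let all edge weights lie in $[0,H]$. Each object has a mass $\mu(x)\ge0$, and $\mu(C)$ is the total mass of a set $C$. For $X\subseteq U$ put
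\begin{equation}\label{eq:E}
E(X)=\sum_{x\in U}\mu(x)\,d(x,X),
\end{equation}
where $d(x,X)=\min_{m\in X}d(x,m)$ and $d(x,\emptyset)=H$. For $1\le k\le n$, a set $M$ of $k$ objects is \emph{optimal} if it minimizes $E$ among all such sets. Unit masses give the objective of Ref.~\cite{liu}. Squaring the edge weights squares the minimax distances, so the $k$-means version is covered too.

\begin{myDef}
A \emph{shortening update} inserts an edge or decreases a weight. A \emph{lengthening update} deletes an edge or increases a weight. A \emph{mass update} changes the mass of one object.
\end{myDef}

Updates arrive online, and $G$ is assumed to stay simple and connected. Connectivity can be ensured by fixing a spanning path and giving its missing edges the weight $H$. An object that has not arrived, or has left, has mass zero and only these edges. Arithmetic operations and comparisons take unit time.

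We order edges by weight, break ties by time of creation, and write $\prec$ for this order. An edge whose weight changes counts as a new edge. The MST $T$ is then unique.

The \emph{dendrogram} $\D$ is the binary tree obtained by adding the edges of $T$ in this order. Its leaves are the objects, with height $h=0$. Each edge $e$ of $T$ is a node of height $h(e)=w(e)$, whose children represent the two components that $e$ joins. Above the root we put one more node $\top$ of height $H$. We extend $\prec$ by putting the leaves first and $\top$ last. Each node $a\ne\top$ has an \emph{arc} to its parent, of span $\delta_a=h(p(a))-h(a)\ge0$.

The distance $d(x,y)$ is the height of the lowest common ancestor of $x$ and $y$. Hence $d(x,X)$ is the sum of $\delta_a$ over the nodes $a\neq\top$ with $x\in C_a$ and $C_a\cap X=\emptyset$. Summing over $x$ gives the first property.

\begin{myPro}\label{pro:sum}
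$E(X)=\sum_{a\ne\top}\delta_a\,\mu(C_a)\,[C_a\cap X=\emptyset]$.
\end{myPro}

Let $r_X(x)=E(X-x)-E(X+x)$. For $x\notin X$ this is the gain from adding $x$, which an epoch of GOPC maximizes. For $x\in X$ it is the loss from removing $x$. In both cases,
\begin{equation}\label{eq:r}
r_X(x)=\sum_{a\ne\top:\ x\in C_a,\ C_a\cap X\subseteq\{x\}}\delta_a\,\mu(C_a).
\end{equation}

\subsection{Properties of medoids}
\label{sub:prop}

A change of the data is \emph{confined to} $A\subseteq U$ if it affects only edges with both ends in $A$ and masses of objects in $A$.

\begin{myPro}\label{pro:pin}
If $X\supseteq A$, then a change confined to $A$ leaves $E(X)$ unchanged.
\end{myPro}
\begin{proof}
Objects in $X$ contribute zero. For $x\notin X$, a path from $x$ to $X$ may be stopped at its first vertex in $X$. It then uses no edge with both ends in $A$. So neither $d(x,X)$ nor $\mu(x)$ changes.
\end{proof}

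To use Property~\ref{pro:pin}, we must pass between unconstrained optima and optima that contain $A$. This is done with the exchange property, whose short proof we include.

\begin{myLem}\label{lem:exchange}
Let $|X|\le|Y|$ and $x\in X\setminus Y$. Then some $y\in Y\setminus X$ satisfies
\[
E(X-x+y)+E(Y+x-y)\le E(X)+E(Y).
\]
\end{myLem}
\begin{proof}
Put $\Delta(a)=|C_a\cap X|-|C_a\cap Y|$. We have $\Delta(x)=1$, and $\Delta\le0$ at the root. Take the lowest ancestor of $x$ with $\Delta\le0$. Its child towards $x$ has $\Delta>0$, so its other child has $\Delta<0$. From that child, descend through nodes with $\Delta<0$ to a leaf $y$. Then $y\in Y\setminus X$.

Every $C_a$ that contains $x$ but not $y$ has $\Delta(a)>0$. Every $C_a$ that contains $y$ but not $x$ has $\Delta(a)<0$. Thus the exchange either leaves the counts $|C_a\cap X|$ and $|C_a\cap Y|$ unchanged, or moves one unit from the strictly larger count to the smaller. The number of zeros among the two counts cannot grow. The claim follows from Property~\ref{pro:sum}.
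\end{proof}

For $A\subseteq B\subseteq U$ and $|A|\le j\le|B|$, let $\Opt(A,B,j)$ be the family of sets that minimize $E(X)$ subject to $A\subseteq X\subseteq B$ and $|X|=j$.

\begin{myTheo}\label{th:contain}
Let $A'\subseteq A\subseteq B$ and $|A|\le j\le j'\le|B|$.
\begin{enumerate}[(a)]
\item For every $X\in\Opt(A,B,j)$ there is $Y\in\Opt(A',B,j')$ with $X\setminus A\subseteq Y$.
\item For every $Y\in\Opt(A',B,j')$ there is $X\in\Opt(A,B,j)$ with $X\setminus A\subseteq Y$.
\end{enumerate}
\end{myTheo}
\begin{proof}
Take any $X$ and $Y$ from the two families, and suppose that $x\in X\setminus(A\cup Y)$. Let $y$ be given by Lemma~\ref{lem:exchange}. We have $x\notin A$. Also $y\notin A'$, because $A'\subseteq X$. So $X-x+y$ and $Y+x-y$ satisfy the constraints of $X$ and $Y$, respectively. Neither can be cheaper than the set it came from, and hence both are minimizers by Lemma~\ref{lem:exchange}.

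Replacing just one of $X$ and $Y$ by its exchanged version lowers $|X\setminus(A\cup Y)|$ by one. Repeating this on $Y$ proves (a), and repeating it on $X$ proves (b).
\end{proof}

Taking $A'=A$ and $j'=j+1$ gives two rules.
\begin{itemize}
\item \emph{Forward rule.} If $X\in\Opt(A,U,j)$ and $x\notin X$ maximizes $r_X$, then $X+x\in\Opt(A,U,j+1)$.
\item \emph{Backward rule.} If $Y\in\Opt(A,B,j+1)$ and $y\in Y\setminus A$ minimizes $r_Y$, then $Y-y\in\Opt(A,B,j)$.
\end{itemize}
Indeed, the theorem shows that some single addition or removal reaches a minimizer, so the best one does. The forward rule with $A=\emptyset$ is the greedy theorem of Ref.~\cite{liu}.

\subsection{DGOPC algorithm}
\label{sub:alg}

Algorithm~\ref{alg} handles one change. It pins the objects of $A$ as temporary medoids and drops the least useful of the other medoids. It then makes the change, releases $A$, and fills the vacancies greedily. For an update of the edge $uv$ we take $A=\{u,v\}$. For a mass update at $u$ we take $A=\{u\}$.

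\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithm}
\caption{One update of the DGOPC algorithm}
\label{alg}
\begin{algorithmic}[1]
\Require An optimal set $M$; a change confined to $A$.
\Ensure An optimal set for the changed data.
\State $X\gets M\cup A$.
\While{$|X|>\max(k,|A|)$}
\State Remove an $x\in X\setminus A$ with the smallest $r_X(x)$.
\EndWhile
\State Apply the change.
\State $X\gets X\setminus A$.
\While{$|X|<k$}
\State Add an $x\in U\setminus X$ with the largest $r_X(x)$.
\EndWhile
\State \Return $X$.
\end{algorithmic}
\end{algorithm}

\begin{myTheo}\label{th:repair}
However ties are broken, Algorithm~\ref{alg} returns an optimal set $M'$ for the changed data. Each loop runs at most $|A|$ times, and $|M'\setminus M|\le|A|$.
\end{myTheo}
\begin{proof}
Let $Z$ be the set left by line 6. Then $Z\subseteq M$ and $|Z|=\max(k-|A|,0)$. Together with $|M\cup A|\le k+|A|$, this gives the stated counts. If $k\le|A|$, then $Z=\emptyset$ and the forward rule proves optimality. Assume now that $k>|A|$.

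Apply Theorem~\ref{th:contain}(b) with $A'=\emptyset$, $B=U$, $j=j'=k$ and $Y=M$. It gives a member of $\Opt(A,U,k)$ inside $M\cup A$. Therefore
\[
\Opt(A,M\cup A,k)\subseteq\Opt(A,U,k).
\]
The set in line 1 is the only member of $\Opt(A,M\cup A,|M\cup A|)$. By the backward rule, the first loop ends with $X\in\Opt(A,M\cup A,k)$.

Write $\Opt'$ for the families after the change. By Property~\ref{pro:pin}, $\Opt'(A,U,k)=\Opt(A,U,k)$, and this family contains $X$. Theorem~\ref{th:contain}(a), applied to the changed data, shows that $Z=X\setminus A$ lies inside a member of $\Opt'(\emptyset,U,k)$. Therefore
\[
\Opt'(Z,U,k)\subseteq\Opt'(\emptyset,U,k).
\]
Finally, $Z$ is the only member of $\Opt'(Z,U,|Z|)$. By the forward rule, the second loop ends in $\Opt'(Z,U,k)$.
\end{proof}

\textbf{Note:} One edge can force two replacements. Take a star with center $x_0$ and leaves $x_1,x_2,x_3$. Let the masses of $x_0,\dots,x_3$ be $4,5,3,2$, let the edge weights be $2,10,10$, and let $k=2$. The pair $\{x_1,x_2\}$ costs $28$, and every other pair costs at least $30$. Now lower the weight of $x_0x_2$ to $1$. The pair $\{x_0,x_3\}$ costs $13$, and every other pair costs at least $14$.

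\subsection{Performing one greedy step}
\label{sub:step}

We cannot afford to store the values $r_X(x)$, since one update may change all of them. Instead, we cut $\D$ into nested pieces. For each piece we store its best value as a function of the mass that lies below the piece.

These functions are continuous and piecewise linear on $\mathbb R$, and we represent them by \emph{search trees}. A leaf holds a line and an object that attains it. An inner node holds a breakpoint, the value at that point, and pointers to two functions. One function is valid to the left of the breakpoint and the other to the right. Every pointer, including the pointer to the root, carries a transformation
\[
F(s)\mapsto F(s+\theta_1)+\theta_2s+\theta_3 .
\]
Such transformations compose in constant time. So a function can be transformed in constant time and evaluated by one descent. The next lemma is a version of the search in Ref.~\cite{ovl}.

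\begin{myLem}\label{lem:env}
Let $F_1$ and $F_2$ have search trees of depth at most $t$. Suppose we know $\gamma$ such that $\tilde F_1(s)=F_1(s)-\gamma s$ is nondecreasing and $\tilde F_2(s)=F_2(s)-\gamma s$ is nonincreasing. Then search trees of depth at most $t+1$ for $\max(F_1,F_2)$ and $\min(F_1,F_2)$ can be found in $O(t+1)$ time, without altering the given trees.
\end{myLem}
\begin{proof}
The difference $F_1-F_2$ is nondecreasing. Let
\[
s^*=\sup\{s:F_1(s)\le F_2(s)\}\in[-\infty,\infty].
\]
If $s^*$ is infinite, one function dominates everywhere. Otherwise one new node with breakpoint $s^*$ suffices.

To find $s^*$, keep a closed interval $I$ containing it, initially $[-\infty,\infty]$. Also keep a current node in each tree whose function agrees with $F_1$, respectively $F_2$, on $I$. Whenever a current breakpoint is not interior to $I$, descend to the child that is valid on $I$. Otherwise let $s_1$ and $s_2$ be the two current breakpoints. If one node is a leaf, use the breakpoint of the other node for both.

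If $\tilde F_1(s_1)\le\tilde F_2(s_2)$, then monotonicity gives $F_1\le F_2$ at $\min(s_1,s_2)$, so $s^*\ge\min(s_1,s_2)$. If not, then $F_1>F_2$ at $\max(s_1,s_2)$, so $s^*\le\max(s_1,s_2)$. In either case we cut $I$ at a current breakpoint, which causes a descent. After $O(t)$ steps both nodes are leaves, and $s^*$ is found by comparing two lines on $I$.
\end{proof}

We use the following form of top trees~\cite[Theorem~1 and Section~2.1]{top}. A \emph{piece} is a connected set of arcs with at most two boundary nodes. A node of the piece is a boundary node if it is $\top$ or touches an arc outside the piece. A top tree is a binary tree of pieces, of height $O(\log n)$. Its leaves are the single arcs, and its root is all of $\D$. Every inner piece is the union of its two children, which share exactly one node. A batch of $c$ arc insertions and deletions takes $O(c\log n)$ time and creates $O(c\log n)$ pieces, from the bottom up. A surviving piece keeps its arcs, its boundary nodes and its descendants.

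Call an object \emph{free} if it is outside $X$. Each member of $X$ is either \emph{pinned} or \emph{removable}.

\begin{myTheo}\label{th:ds}
One can maintain a free object with the largest $r_X$ and a removable object with the smallest $r_X$, together with these values. Changing the state or mass of an object takes $O(\log^2n)$ time. Passing to a dendrogram that differs in $c$ given arcs takes $O(c\log^2n)$ time. Both bounds are worst-case, and initialization takes $O(n\log^2n)$ time.
\end{myTheo}
\begin{proof}
\emph{Pieces as lists.} The highest node of a piece, its \emph{top}, is always a boundary node. The other boundary node, if there is one, is its \emph{hole}. A piece without a hole is a \emph{bundle}. A bundle contains all arcs below any of its arcs. The objects of a piece are those whose own arc lies in it.

We describe a piece with a hole by a list $\W$, read from the hole up to the top. The entries are the arcs on that path and bundles hanging from its nodes. The list of a bundle has one entry, the bundle itself. The lists are used only in the analysis. A single arc is a bundle if its lower node is a leaf, and otherwise its list consists of that arc.

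Let $K=K_1\cup K_2$ be an inner piece. The shared node is a boundary node of both children and is the top of at least one. There are two cases.
\begin{itemize}
\item It is the hole of one child. Call that child $K_2$.
\item It is the top of both. Then some child is a bundle, since $K$ has at most two boundary nodes. Call that child $K_2$.
\end{itemize}
In both cases the concatenation $\W_1\W_2$ describes $K$ along an upward path. If $K$ has a hole, the path starts there, and we take $\W_1\W_2$ as its list. If $K$ is a bundle, we \emph{collapse} $\W_1\W_2$ into one entry.

\emph{The stored data.} Fix a list $\W$. For an arc entry $a$, let $B_a$ be the set of objects in the bundles before it, and put
\[
\ell_a(s)=\delta_a\,(s+\mu(B_a)).
\]
For an object $x$ of $\W$, let $\alpha(x)$ be the part of the sum \eqref{eq:r} that comes from the arcs of its bundle. This value depends only on that bundle. Define the linear functions
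\begin{align*}
\sigma(s)&=\sum_{a:\ B_a\cap X=\emptyset}\ell_a(s),\\
\lambda_x(s)&=\alpha(x)+\sum_{a:\ x\in B_a,\ B_a\cap X\subseteq\{x\}}\ell_a(s),
\end{align*}
where the sums run over arc entries. All slopes are nonnegative.

We treat the two kinds of objects separately. For free objects, let $\best=\max$ and $\eta=0$. For removable objects, let $\best=\min$ and $\eta=1$. We store the total mass $\mu$ of $\W$, its number $\nu$ of members of $X$, the function $\sigma$, and
\[
R=\best_x\alpha(x),\qquad \Lambda(s)=\best_x\lambda_x(s).
\]
Here $x$ ranges over the objects of the given kind. The value $R$ is stored with an object that attains it, and $\Lambda$ is stored as a search tree. If there is no such object, both are void and are ignored in the formulas below. For a single arc, these data take constant time to compute.

\emph{Concatenation.} In $\W_1\W_2$, the set $B_a$ of each arc entry of $\W_2$ grows by all objects of $\W_1$. Moreover, for an object $x$ of $\W_1$ of the given kind, $\W_1$ contains no member of $X-x$ exactly when $\nu_1=\eta$. Hence $\mu$ and $\nu$ add, $R=\best(R_1,R_2)$, and
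\[
\sigma(s)=\sigma_1(s)+[\nu_1=0]\,\sigma_2(s+\mu_1).
\]
Also $\Lambda=\best(F_1,F_2)$, where
\begin{align*}
F_1(s)&=\Lambda_1(s)+[\nu_1=\eta]\,\sigma_2(s+\mu_1),\\
F_2(s)&=\begin{cases}\Lambda_2(s+\mu_1)&\text{if }\nu_1=0,\\ R_2&\text{if }\nu_1>0.\end{cases}
\end{align*}

Suppose that neither $F_1$ nor $F_2$ is void. We check the hypothesis of Lemma~\ref{lem:env}. If $\nu_1>0$, then $F_1$ is nondecreasing and $F_2$ is constant, so $\gamma=0$ works. If $\nu_1=0$, then $\W_1$ has no removable object, so the kind is free and $\eta=0$. Let $\gamma$ be the slope of $\sigma_2$. Every line of $F_1$ has slope at least $\gamma$. For a free $x$ in $\W_2$, each arc counted in $\lambda_x$ is also counted in $\sigma_2$. Thus every line of $F_2$ has slope at most $\gamma$, as required.

\emph{Collapsing.} If $K$ is a bundle, then $C_a=B_a$ for every arc entry of $\W_1\W_2$. By \eqref{eq:r}, the new value of $\alpha(x)$ is $\lambda_x(0)$. So the new $R$ is $\Lambda(0)$, the new $\Lambda$ is the constant $R$, and the new $\sigma$ is zero.

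\emph{Time.} By induction, the depth of a search tree is at most the height of its piece in the top tree. Thus the data of a piece follow from those of its children in $O(\log n)$ time. They refer only to data of descendants, which are not altered. After a change at an object, we recompute the $O(\log n)$ pieces that contain its arc. After a change of $c$ arcs, we compute the $O(c\log n)$ new pieces. Initialization is the case $c=O(n)$.

The root piece is a bundle in which $\alpha=r_X$. Its two values $R$ are the required answers.
\end{proof}

\subsection{Updating the dendrogram}
\label{sub:dendro}

An edge update changes $T$ by at most one swap. Write $T^+$ for the heavier and $T^-$ for the lighter of the two trees, so that $T^-=T^++e-f$ with $e=uv\prec f$. Here $f$ is the last edge, in the order $\prec$, of the $u$--$v$ path of $T^+$. A shortening update goes from $T^+$ to $T^-$, and a lengthening update goes the other way. The forest $T^+-f=T^--e$ has two \emph{sides}, one containing $u$ and one containing $v$.

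Let $\D^+$ and $\D^-$ be the two dendrograms. Let $a_1\prec\dots\prec a_m$ be the nodes strictly between $e$ and $f$ that are ancestors of $u$ or $v$ in $\D^+$. Call $(a_i,a_{i+1})$ a \emph{switch} if these two edges lie on different sides, and let $\rho$ be the number of switches. The switches cut the sequence into \emph{runs}. Let $b_u$ and $b_v$ be the children of $e$ in $\D^-$, and let $b$ be the parent of $f$ in $\D^+$.

\begin{myLem}\label{lem:zip}
In $\D^-$, the nodes $e,a_1,\dots,a_m,b$ form an upward path. In $\D^+$, the $a_i$ on the side of $u$ are the inner nodes of the path from $b_u$ to $f$, and likewise for $v$. Every node other than $e,f,b_u,b_v$ and the $a_i$ has the same parent in both. In particular, the dendrograms differ in $O(\rho+1)$ arcs.
\end{myLem}
\begin{proof}
Add the edges of the two trees in the order $\prec$. Before $e$, and from $f$ on, the two processes have the same components. In between, the only difference is that the components of $u$ and $v$ are united in $T^-$ and separate in $T^+$. The $a_i$ are exactly the edges that enlarge these components during that period.

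The parent of a node is the next edge that enlarges its component, or $\top$ if there is none. This gives the stated paths and leaves all other parents equal. Among the $a_i$, only the last node of a run can change its parent.
\end{proof}

One swap can have $\rho=\Theta(n)$. The total is bounded by a variant of the potential argument of Georgiadis et al.~\cite[Lemma~1]{merge}.

\begin{myLem}\label{lem:pot}
Over any $q$ consecutive swaps in the same direction, the total number of switches is $O((n+q)\log n)$.
\end{myLem}
\begin{proof}
The number $\rho$ depends only on the pair of trees. By reversing time, we may assume that every swap makes the tree lighter. It suffices to prove the bound $O(n\log n)$ for $q\le n$.

Number $\top$ and all tree edges that occur by consecutive ranks in the order $\prec$. There are at most $2n$ ranks. Let
\[
\Phi=\sum_{a\in T}\log_2\bigl(\mathrm{rank}(p(a))-\mathrm{rank}(a)\bigr),
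\]
so that $0\le\Phi\le n\log_2(2n)$.

Consider a swap with $\rho\ge1$, and let $g_1,\dots,g_\rho$ be the rank differences at its switches. For $j<\rho$, the parent of the last node of run $j$ moves from the first node of run $j+2$ to the first node of run $j+1$. Its rank difference falls from at least $g_j+g_{j+1}\ge2\sqrt{g_jg_{j+1}}$ to $g_j$. These terms lower $\Phi$ by at least
\[
\sum_{j=1}^{\rho-1}\Bigl(1+\tfrac12\log_2\frac{g_{j+1}}{g_j}\Bigr)\ge\rho-1-\tfrac12\log_2(2n).
\]
At most six other terms are affected: those of $e,f,b_u,b_v$ and of the last nodes of the last two runs. Each changes by at most $\log_2(2n)$. Hence every swap, including one with $\rho=0$, lowers $\Phi$ by at least $\rho-O(\log n)$. Summing over the swaps proves the lemma.
\end{proof}

To find the switches we use three known tools. Dynamic trees answer connectivity and path-maximum queries in $O(\log n)$ time~\cite[Theorem~2]{top}. They also return the $i$th node of a path in $O(\log n)$ time~\cite[Theorem~15]{top}. Finally, a minimum spanning forest of an initially empty graph can be maintained deterministically in $O(\log^4n)$ amortized time per edge insertion or deletion~\cite{hdt}.

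\begin{myLem}\label{lem:find}
The changed arcs of $\D$ can be listed online in total time $O(l+(n+q)\log^3n)$ for $q$ shortening updates, and in total time $O((l+q)\log^5n)$ for $q$ lengthening updates.
\end{myLem}
\begin{proof}
We compute the initial $T$ and $\D$ in $O(l+n\log n)$ time~\cite{ft} and keep both in dynamic trees. The ancestors of a leaf are sorted by $\prec$. So binary search locates a given edge among them in $O(\log^2n)$ time.

By Lemma~\ref{lem:zip}, we need the switches, the nodes $b_u,b_v,b,a_1,a_m$, and the side of $a_1$. All but the switches take $O(1)$ searches and connectivity queries.

\emph{Shortening.} A path-maximum query in $T$ decides whether a swap occurs and gives $f$. Suppose that a run on the side of $u$ starts at $a$. Let $a'$ be the lowest ancestor of $v$ in $\D^+$ with $a\prec a'$. The run ends at the highest ancestor of $u$ that precedes $a'$. Unless $a'=f$, the next run starts at $a'$. The other side is symmetric. Thus the swap takes $O((\rho+1)\log^2n)$ time.

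\emph{Lengthening.} We maintain the MST of $G$ by Ref.~\cite{hdt}, which gives $e$ and $f$. We also maintain a minimum spanning forest of an auxiliary graph. Its vertices are the objects and the edges of $T$. Each edge of $T$ is joined to its two ends by \emph{half-edges}. Each arc of $\D$ between two edges of $T$ is also an auxiliary edge. Half-edges are lighter than all arcs, and arcs are ordered by their lower nodes. Between updates, the auxiliary forest consists exactly of the half-edges.

For a swap, delete all auxiliary edges at the vertex $e$. The remaining half-edges span the two sides. So the auxiliary forest now contains at most one arc, namely the first arc that joins the sides.

Consider an arc $(a,p(a))$ that does not touch $e$. If $a$ is not an ancestor of $e$ in $\D^-$, then $C_a$ lies within one side. The edge $p(a)$ touches $C_a$ and therefore lies on that side too. Hence every arc joining the sides lies on the path $a_1,\dots,a_m,b,\dots$. Among these arcs, the switches are exactly those whose upper node precedes $f$, and they come first.

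Accordingly, while the auxiliary forest contains an arc whose upper node precedes $f$, we record that arc and delete it. This lists all switches. We then reuse the vertex of $e$ for $f$, insert its half-edges, and make the remaining arc changes. The swap causes $O(\rho+1)$ auxiliary updates, each of amortized cost $O(\log^4n)$. Loading the two graphs initially takes $O(l\log^4n)$ time.

Lemma~\ref{lem:pot} and $l\ge n-1$ now give both bounds.
\end{proof}

We can now prove the main result.

\begin{myTheo}\label{th:main}
The DGOPC algorithm deterministically maintains an optimal set $M$ and the value $E(M)$, with the following guarantees.
\begin{enumerate}[(a)]
\item An edge update replaces at most two medoids, and a mass update replaces at most one. Changing $k$ by one adds or removes one medoid.
\item A mass update, or a change of $k$ by one, takes $O(\log^2n)$ worst-case time. These operations may be interleaved freely with edge updates.
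\item Initialization and $q$ edge updates take total time
\[
O(l+(n+q)\log^3n)
\]
if all edge updates are shortening, and
\[
O((l+q)\log^5n)
\]
if all are lengthening.
\end{enumerate}
\end{myTheo}
\begin{proof}
Build the structure of Theorem~\ref{th:ds} and apply the forward rule $k$ times. This takes $O(n\log^2n)$ time. A change of $k$ is one application of the forward or backward rule. All other operations run Algorithm~\ref{alg}, with $A$ pinned in lines 1--5. Theorem~\ref{th:repair} gives optimality and (a).

Each change of $X$ changes $E(X)$ by the corresponding value $r_X(x)$, and line 5 does not change it, by Property~\ref{pro:pin}. The greedy steps report their values. For the objects of $A$ in lines 1 and 6, we use a second copy of the structure in which all members of $X$ are pinned. Making $x$ its only removable object for a moment reveals $r_X(x)$. So $E(M)$ is known at all times.

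Apart from the changes of $\D$, every operation makes $O(1)$ changes of state or mass. This proves (b). By Lemmas~\ref{lem:zip} and~\ref{lem:pot}, $O((n+q)\log n)$ arcs change in total. Lemma~\ref{lem:find} lists them, and Theorem~\ref{th:ds} processes each in $O(\log^2n)$ time. This proves (c).
\end{proof}

If the input is an ultrametric, a new object does not alter the other distances. No restriction on the order of updates is then needed.

\begin{myCor}\label{cor:ultra}
Let an ultrametric be given by its dendrogram, and let the number of objects stay at least $\max(k,2)$. Suppose that each inserted object comes with a nearest existing object and the distance to it. Then an optimal set can be maintained under arbitrary insertions and deletions of objects in $O(\log^2n)$ worst-case time. Each update replaces at most one medoid.
\end{myCor}
\begin{proof}
An ultrametric is the minimax distance of its own complete graph. Theorem~\ref{th:ds} works with any binary tree representing it, with arcs of span zero allowed.

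Let $y$ be nearest to $x$. Then $d(x,o)=\max(d(x,y),d(y,o))$ for every $o\ne x$. So the leaf $x$ hangs at height $d(x,y)$ from the path above $y$. Binary search finds this place, and attaching or detaching $x$ changes $O(1)$ arcs.

If $\mu(x)=0$, the same formula shows that a medoid at $x$ can be replaced without increasing $E$. We use $y$, or any unused object if $y$ is already a medoid.

To insert $x$, attach it with mass zero, which keeps $M$ optimal, and then make a mass update. To delete $x$, run Algorithm~\ref{alg} with $A=\{x\}$ to set its mass to zero, and detach $x$ after line 6. The one remaining greedy step has a best choice other than $x$, by the preceding paragraph.
\end{proof}

\subsection{Mixed updates}
\label{sub:mixed}

Theorem~\ref{th:repair} holds for updates in both directions. When there are few distinct weights, its greedy steps can be taken without the binary dendrogram.

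\begin{myTheo}\label{th:mixed}
Suppose that all edge weights belong to a known set of $L$ values. Then an optimal set can be maintained through $q$ arbitrary updates in total time
\[
O\bigl((l+q)(L\log n+\log^4n)\bigr),
\]
with at most two replacements per update. For weights in $\{0\}\cup[1,H]$ and $0<\varepsilon\le1$, the same bounds hold for a $(1+\varepsilon)$-approximation, with $L=O(1+\varepsilon^{-1}\log H)$.
\end{myTheo}
\begin{proof}
Let the values be $w_1<\dots<w_L$. Put $w_0=0$ and $w_{L+1}=w_L$, and take $H=w_L$ in \eqref{eq:E}. Maintain $T$ by Ref.~\cite{hdt}. Let $T_0$ be the edgeless forest. For $i\geq1$, let $T_i$ consist of the edges of $T$ with weight at most $w_i$. Property~\ref{pro:sum} and \eqref{eq:r} hold with the components of the $T_i$ as nodes, where a component of $T_i$ has span $w_{i+1}-w_i$.

For a component $C$ of $T_i$, record $\mu(C)$ and $\nu(C)=|C\cap X|$. For each kind of object, also record the best value $V(C)$ of the part of \eqref{eq:r} from levels $0,\dots,i$, with an object of $C$ attaining it. For $i\ge1$,
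\[
V(C)=[\nu(C)=\eta]\,(w_{i+1}-w_i)\,\mu(C)+\best_{C'}V(C'),
\]
where $C'$ ranges over the components of $T_{i-1}$ inside $C$. The record of $T_L$ gives both greedy choices.

Keep each $T_i$ in Euler tour trees~\cite{hk}. These support edge insertions and deletions, changes of vertex labels, and sums, minima and maxima of labels over a component, in $O(\log n)$ time. Store the record of each $C'$ as a label of its smallest object in the structure for $T_i$.

A swap, or a change at one object, affects only components that contain one of at most four objects. We erase their labels, update the forests, and recompute the labels from the bottom up. This takes $O(L\log n)$ time. Algorithm~\ref{alg} needs $O(1)$ such operations per update, and initialization needs $O(n)$.

For the last claim, round each positive weight up to a power of $1+\varepsilon$. Every minimax distance, and hence the cost of every nonempty set, grows by a factor between $1$ and $1+\varepsilon$.
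\end{proof}

\subsection{Noise and the number of clusters}

Cluster labels are supplied on request. If arcs have their spans as lengths, the path between leaves $x$ and $y$ has length $2d(x,y)$. A nearest-marked-vertex query~\cite[Theorem~7]{top} therefore returns a nearest medoid in $O(\log n)$ time. Liu and Zhang regard an object as noise when its nearest medoid is not unique. We can test this by unmarking the returned medoid, querying again, and restoring the mark.

They also estimate $k$ from a decision graph of successive greedy gains. We can keep a further copy of the structure of Theorem~\ref{th:ds} with $X=\emptyset$. Taking $t$ forward steps and undoing them gives the first $t$ points of the current decision graph in $O(t\log^2n)$ time. It also gives optimal sets for all $k\le t$.

\section{Comparison of running time}
\label{sec:lower}

Table~\ref{tab:cmp} compares the time needed to restore an exact optimum. The comparison is theoretical, and we report no experiments. The lower bounds below use unit masses, $k=1$, and a graph that is already a tree.

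\begin{table}[h]
\centering
\caption{Time to restore an exact optimum after one update}
\label{tab:cmp}
\begin{tabular}{l l}
\hline
Method & Time\\
\hline
Rerunning GOPC~\cite{liu} & $O(kn^2)$\\
Rerunning Ref.~\cite{draganov}, tree given & $\mathrm{Sort}(n)$\\
DGOPC, shortening updates & $O(\log^3n)$ amortized\\
DGOPC, lengthening updates & $O(\log^5n)$ amortized\\
DGOPC, mass updates & $O(\log^2n)$\\
DGOPC, objects of an ultrametric & $O(\log^2n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Solving one instance from scratch}

One might hope to avoid sorting when only one value of $k$ is wanted. We rule this out with the theorem of Ben-Or~\cite{benor}. It states that an algebraic computation tree deciding a subset of $\mathbb R^N$ with $\chi$ connected components has depth $\Omega(\log\chi)-O(N)$.

\begin{myTheo}\label{th:static}
Every algebraic computation tree that finds an optimal single medoid of a weighted tree on $n=2N+1$ objects has depth $\Omega(n\log n)$.
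\end{myTheo}
\begin{proof}
The permutations of $(1,\dots,N)$ form a set with $N!$ components. It suffices to decide this set with one medoid computation and $O(N)$ further operations.

Given $t\in\mathbb R^N$, reject unless $t\in[1,N]^N$ and
\begin{equation}\label{eq:mom}
\sum_i t_i=\sum_i i,\qquad\sum_i t_i^2=\sum_i i^2 .
\end{equation}
Let $Q=4N^2$. Join an object $z$ to objects $x_1,\dots,x_N$ with weights $Q+t_i$. Join each $x_i$ to an object $x_i'$ with weight $N^2+2t_i-t_i^2$, which lies in $[0,Q]$. Put $\Gamma=(2N-1)Q+2N^2+N$. Adding up the distances gives $E(\{x_i\})=E(\{x_i'\})=\Gamma+g_i$, where
\[
g_i=2\sum_{j=1}^N\max(t_i,t_j)+t_i-t_i^2-N(N+1).
\]
Also $E(\{z\})\ge2NQ>\Gamma$.

If $t$ is a permutation, then every $g_i$ is zero, because $2\sum_j\max(i,j)=i^2-i+N(N+1)$. In general, let $t_{(1)}\le\dots\le t_{(N)}$ be the sorted values. Then
\[
\sum_{i,j}\max(t_i,t_j)=\sum_i(2i-1)\,t_{(i)} .
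\]
With \eqref{eq:mom}, this gives
\[
\sum_ig_i=4\sum_i i\,t_{(i)}-4\sum_i i^2=-2\sum_i\bigl(t_{(i)}-i\bigr)^2 .
\]
So some $g_i$ is negative whenever $t$ is not a permutation. Thus $t$ is a permutation exactly when the optimal cost is at least $\Gamma$. The cost of the returned medoid takes $O(N)$ operations to compute.
\end{proof}

\subsection{Mixed and worst-case updates}

The Orthogonal Vectors problem asks whether two lists of $N'$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list. The Orthogonal Vectors hypothesis says that no algorithm solves it in time $O(N'^{\,2-\varepsilon}\,\mathrm{poly}(D))$ for a fixed $\varepsilon>0$. It follows from the Strong Exponential Time Hypothesis~\cite{williams}. Our reduction follows the general pattern of Abboud and Vassilevska Williams~\cite{abboud}, including their use of rollback.

\begin{myTheo}\label{th:ov}
Assume the Orthogonal Vectors hypothesis, and fix $0<\varepsilon<1$. Consider trees with integer weights of size $O(n^2)$. No algorithm with polynomial preprocessing time maintains an optimal single medoid
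\begin{enumerate}[(a)]
\item in $O(n^{1-\varepsilon})$ amortized time, when weights can both increase and decrease; or
\item in $O(n^{1-\varepsilon})$ worst-case time, when weights only decrease or only increase.
\end{enumerate}
\end{myTheo}
\begin{proof}
Given $v_1,\dots,v_N\in\{0,1\}^D$, let $n=(2D+1)(2N+1)$ and $Q=nN+D+1$. Put
\[
\kappa_i=(D-1)\,i+2(D+1)\sum_{i'=1}^N\max(i,i'),
\]
so that $0\le\kappa_i\le nN$. Join an object $z$ to objects $x_i$ with weights $Q+i$. Join each $x_i$ to an object $x_i'$ with weight $nN-\kappa_i$.

For each $j\in\{1,\dots,D\}$ and $\beta\in\{0,1\}$, build a star with $2N$ leaves. Its edge weights are
\[
Q+i+\beta v_i[j]\quad\text{and}\quad Q+i-\beta v_i[j],\qquad 1\le i\le N .
\]
These lie in $[Q,2Q]$. Join the center of the star to $z$. The star is \emph{on} if this edge has weight $Q$, and \emph{off} if it has weight $2Q$. For a query vector $y\in\{0,1\}^D$, turn on exactly the stars with $\beta=y[j]$. The off stars then contain $n_1=D(2N+1)$ objects.

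The distances from $x_i$ are as follows.
\begin{itemize}
\item The distance to $x_i'$ is $nN-\kappa_i$.
\item The distance to $z$, and to the center of each on star, is $Q+i$.
\item For $i'\ne i$, the distance to $x_{i'}$ and to $x'_{i'}$ is $Q+\max(i,i')$.
\item In the on star of coordinate $j$, the distances to the two leaves of index $i'$ sum to
\[
2Q+2\max(i,i')+[i=i']\,v_i[j]\,y[j].
\]
\item The distance to each object of an off star is $2Q$.
\end{itemize}
With $\Gamma=(n-2+n_1)Q$, we obtain
\[
E(\{x_i\})=E(\{x_i'\})=\Gamma+nN+\langle v_i,y\rangle<\Gamma+Q .
\]
Any other object is at distance at least $Q$ from all $n-1$ remaining objects, and at distance $2Q$ from at least $n_1$ of them. Its cost is at least $\Gamma+Q$. Hence an optimal medoid identifies an index $i$ that minimizes $\langle v_i,y\rangle$.

In case (a), a query needs at most $2D$ weight changes. In case (b), start with all stars off or with all stars on. Make the $D$ required changes, read the medoid, and undo the memory writes.

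Suppose that preprocessing takes $O(n^c)$ time, with $c\ge1$. Split the first list into groups of size at most $N=\lceil N'^{\,1/(2c)}\rceil$. Query every group with every vector of the second list. The total time is
\begin{align*}
&O\Bigl(\frac{N'}{N}\bigl((ND)^c+N'D\,(ND)^{1-\varepsilon}\bigr)\Bigr)\\
&\qquad\le\bigl(N'^{\,3/2}+N'^{\,2-\varepsilon/(2c)}\bigr)\,\mathrm{poly}(D),
\end{align*}
which contradicts the hypothesis.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The greedy theorem for minimax $k$-medoids links the optima for consecutive values of $k$. We have shown that the optima of neighboring datasets are linked in the same way. Once the ends of an edge are pinned as medoids, the objective does not depend on that edge, and the exchange property limits the effect of pinning to two replacements. Each greedy step takes $O(\log^2n)$ time. As a result, the exact optimum can be kept in polylogarithmic amortized time while the graph grows or while it shrinks.

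The lower bounds explain the form of this result. Solving from the MST takes $\Omega(n\log n)$ algebraic operations, and exact mixed updates take almost linear time under the Orthogonal Vectors hypothesis. Two questions remain open. We do not know the best exponents of $\log n$ in Theorem~\ref{th:main}, or whether the dependence on $H$ in Theorem~\ref{th:mixed} can be removed.

\end{document}
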